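\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sC}{\mathscr C}
\newcommand{\sE}{\mathscr E}
\newcommand{\sH}{\mathscr H}
\newcommand{\sM}{\mathscr M}
\newcommand{\sR}{\mathscr R}
\newcommand{\sX}{\mathscr X}
\newcommand{\sfL}{\mathsf L}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ab}{\mathrm{abs}}
\newcommand{\Hlin}{\sH_{\mathrm{lin}}}
\newcommand{\HNN}{\sH_{\mathrm{NN}}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the $\sH$-Consistency Bounds\\ for Ranking with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the \emph{$\sH$-consistency bounds} of
Mao, Mohri and Zhong for \emph{ranking with abstention}. One affine inequality
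between calibration gaps, integrated once, covers the hinge, exponential and
sigmoid losses, linear functions and one-hidden-layer ReLU networks, and both
general pairwise and bipartite ranking. We never compute a minimal surrogate
risk, and we neither build nor invert a convex transform. The argument also
improves the constant for the exponential loss in their main theorem. The
original statements turn out to be false for some parameter values. We determine
these values exactly and give corrected bounds there. For all other values, our
theorems imply the original ones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Search engines and recommendation systems are judged by the order in which they
present items. A common approach is to learn a score and sort by it. The number
of misordered pairs is hard to minimize, so the score is trained with a surrogate
loss, such as the exponential loss of RankBoost \citep{freund2003} or the hinge
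loss of ranking SVMs \citep{joachims2002}.

The classical justification for a surrogate is an excess error bound. Such bounds
are due to \citet{zhang2004} and \citet{bartlett2006} in classification and to
\citet{gao2015} for pairwise losses in bipartite ranking. They compare a
predictor with all measurable functions. The \emph{$\sH$-consistency bounds} of
\citet{awasthi2022} compare it with the hypothesis set $\sH$ actually in use.

\citet{mao2023a,mao2023b} showed that equicontinuous hypothesis sets admit no
useful bound of this kind for the misranking loss. They therefore let the learner
abstain on pairs at distance at most $\gamma$. The main theorem of
\citet[Theorem~1]{mao2023a} gives explicit bounds for the resulting loss, for
three surrogates and two hypothesis sets, and their Theorem~2 is its bipartite
analogue. We call these two results the \emph{original statements}. Their proofs
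solve a constrained minimization problem for each surrogate in each scenario.

Are these computations needed? We show that they are not. It is enough to compare
the predictor, on each pair that it misranks, with a hypothesis that ranks the
pair correctly by a fixed margin $v$, and to choose $v$ after taking
expectations.

This proves the original statements in every case in which they are true. The
qualification is necessary, for two reasons. For networks whose bias bound is
small, the original constants can be too optimistic. In the bipartite scenario,
the original bound for the exponential loss can fail even for linear functions.
We give counterexamples for all parameter values at which our theorems do not
imply the original ones.

\textbf{Technical novelty.} The existing proof has five steps. It identifies the
target calibration gap, computes the minimal conditional surrogate risk, reduces
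the result to a convex transform $\Psi$, passes to expectations by a theorem
based on Jensen's inequality, and finally bounds and inverts $\Psi$. For the
exponential loss, the minimal risk, the transform and its inverse each have two
regimes. Our pointwise inequality is affine and has the same proof for all six
combinations of surrogate and scenario. Linearity of expectation then suffices,
and each surrogate costs one substitution. For the exponential loss, the
substitution is $v = \log(1 + \theta)$, with $\theta$ the truncated target error.
This $v$ is in general not the optimal one, but it reduces the bound to an
algebraic identity. The only outside fact we use is the duality of $\ell_p$ and
$\ell_q$.

\textbf{Structure of the paper.} Section~\ref{sec:general} states the main
theorem and Section~\ref{sec:bi} its bipartite version.
Section~\ref{sec:negative} shows that our departures from the original statements
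are forced. The whole proof of the main theorem is in
Appendices~\ref{app:tools} and~\ref{app:general}, and it does not use
Section~\ref{sec:negative}. Earlier work, and the ideas we take from it, are
reviewed in Appendix~\ref{app:related}.

\section{General Pairwise Ranking with Abstention}
\label{sec:general}

We first recall the setting of \citet{mao2023a}.

\subsection{Preliminaries}

Let $p, q \in [1, \infty]$ be conjugate exponents and let $\sX$ be the unit
$\ell_p$ ball of $\mathbb R^d$. Fix $W, \Lambda > 0$, $B \geq 0$ and $n \geq 1$,
and write $t_+ = \max\{t, 0\}$. Throughout, $\sH$ is one of
\begin{align*}
\Hlin &= \bigl\{x \mapsto w \cdot x + b : \|w\|_q \leq W,\ |b| \leq B\bigr\},\\
\HNN &= \Bigl\{x \mapsto \textstyle\sum_{j=1}^n u_j (w_j \cdot x + b_j)_+ :
  \|u\|_1 \leq \Lambda,\ \|w_j\|_q \leq W,\ |b_j| \leq B\Bigr\}.
\end{align*}
An example $(x, x', y)$ is drawn from a distribution on
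$\sX \times \sX \times \{-1, +1\}$. Given a threshold $\gamma > 0$ and a cost
$c$, the \emph{pairwise abstention loss} and its surrogates are
\begin{align*}
\sfL_{\ab}(h, x, x', y)
  &= \one_{y \neq \sign(h(x') - h(x))} \one_{\|x - x'\|_p > \gamma}
     + c \, \one_{\|x - x'\|_p \leq \gamma},\\
\sfL_{\Phi}(h, x, x', y) &= \Phi\bigl(y (h(x') - h(x))\bigr).
\end{align*}
Here $\sign(0) = +1$, and $\Phi$ is the hinge loss $(1 - t)_+$, the exponential
loss $e^{-t}$, or the sigmoid loss $1 - \tanh(kt)$ with $k > 0$.

\textbf{Risks and gaps.} For a loss $\sfL$, let
$\sC_{\sfL}(h, x, x') = \E[\sfL \mid x, x']$ be the conditional risk of $h$, let
$\sR_{\sfL}(h)$ be its expectation, and let
$\sR^*_{\sfL}(\sH) = \inf_{g \in \sH} \sR_{\sfL}(g)$. The \emph{calibration gap}
and the \emph{minimizability gap} are
\begin{align*}
\Delta\sC_{\sfL}(h, x, x')
  &= \sC_{\sfL}(h, x, x') - \inf_{g \in \sH} \sC_{\sfL}(g, x, x'),\\
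\sM_{\sfL}(\sH)
  &= \sR^*_{\sfL}(\sH) - \E\Bigl[\inf_{g \in \sH} \sC_{\sfL}(g, x, x')\Bigr].
\end{align*}
The bounds concern the non-negative quantity
\begin{equation}
\label{eq:E}
\sE_{\sfL}(h) := \sR_{\sfL}(h) - \sR^*_{\sfL}(\sH) + \sM_{\sfL}(\sH)
= \E\bigl[\Delta\sC_{\sfL}(h, x, x')\bigr].
\end{equation}
In subscripts, we shorten $\sfL_{\ab}$ to $\ab$ and $\sfL_{\Phi}$ to $\Phi$. The
hypothesis set enters only through the \emph{radius}
\begin{equation}
\label{eq:r}
r = W\gamma \quad \text{for } \Hlin, \qquad
r = \Lambda \min\{W\gamma,\ W\gamma/2 + B\} \quad \text{for } \HNN.
\end{equation}

\subsection{$\sH$-consistency bounds for pairwise abstention loss}

Let $\kappa_{\Phi}(r)$ be $\min\{r, 1\}$ for the hinge loss, $e^r - 1$ for the
exponential loss, and $\tanh(kr)$ for the sigmoid loss.

\begin{theorem}[\textbf{Bounds for general pairwise ranking}]
\label{thm:general}
For $\sH \in \{\Hlin, \HNN\}$, every distribution and every $h \in \sH$ satisfy
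\[
\sR_{\ab}(h) - \sR^*_{\ab}(\sH) + \sM_{\ab}(\sH)
\leq \Gamma_{\Phi}\bigl(\sR_{\Phi}(h) - \sR^*_{\Phi}(\sH) + \sM_{\Phi}(\sH)\bigr),
\]
where, with $\kappa = \kappa_{\Phi}(r)$,
\[
\Gamma_{\Phi}(t) =
\begin{cases}
t/\kappa & \text{for the hinge and sigmoid losses},\\
\max\{\sqrt{2t},\ 2t/\kappa\} & \text{for the exponential loss}.
\end{cases}
\]
\end{theorem}

To compare with the original statement, put $R = W\gamma$ for $\Hlin$ and
$R = \Lambda W \gamma$ for $\HNN$. Theorem~1 of \citet{mao2023a} is the same
inequality with $\kappa$ equal to
\begin{equation}
\label{eq:original}
\min\{R, 1\} \ \text{(hinge)}, \qquad
\frac{e^{2R} - 1}{e^{2R} + 1} = \tanh R \ \text{(exponential)}, \qquad
\tanh(kR) \ \text{(sigmoid)}.
\end{equation}
A larger $\kappa$ gives a stronger bound. We have $r = R$ for $\Hlin$, and also
for $\HNN$ when $B \geq W\gamma/2$. Since $e^R - 1 > R > \tanh R$,
Theorem~\ref{thm:general} then implies the original statement, with a better
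constant for the exponential loss. When $B < W\gamma/2$, it still implies every
true instance of that statement (Section~\ref{sec:neg-general}).

The proof writes $\Phi = 1 - \alpha + \beta$, with $\alpha$ odd and $\beta$ even,
and shows that
\[
\sE_{\Phi}(h) \geq \alpha(v) \, \sE_{\ab}(h) - \beta(v)
\qquad \text{for all } v \in [0, r].
\]
For the sigmoid loss, for instance, $\alpha(v) = \tanh(kv)$ and $\beta = 0$, so
the theorem is the case $v = r$. The inequality is proved in
Appendix~\ref{app:tools}, and the three choices of $v$ are made in
Appendix~\ref{app:general}.

\section{Bipartite Ranking with Abstention}
\label{sec:bi}

The same argument applies when the labels belong to individual points.

\subsection{Preliminaries}

Now $(x, y)$ and $(x', y')$ are independent draws from a distribution on
$\sX \times \{-1, +1\}$. With $z = (y' - y)/2 \in \{-1, 0, +1\}$, the
\emph{bipartite abstention loss} and its surrogates can be written as
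\begin{align*}
\widetilde\sfL_{\ab}
  &= \Bigl(\one_{z (h(x') - h(x)) < 0}
     + \tfrac12 \one_{h(x) = h(x')} \one_{z \neq 0}\Bigr)
     \one_{\|x - x'\|_p > \gamma} + c \, \one_{\|x - x'\|_p \leq \gamma},\\
\widetilde\sfL_{\Phi} &= \Phi\bigl(z (h(x') - h(x))\bigr) \one_{z \neq 0}.
\end{align*}
Risks and gaps are defined as before, so \eqref{eq:E} still holds. In this
scenario, the subscripts $\ab$ and $\Phi$ refer to these two losses.

\subsection{$\sH$-consistency bounds for bipartite abstention loss}

\begin{theorem}[\textbf{Bounds for bipartite ranking}]
\label{thm:bi}
For $\sH \in \{\Hlin, \HNN\}$, every distribution and every $h \in \sH$ satisfy
$\sE_{\ab}(h) \leq \widetilde\Gamma_{\Phi}(\sE_{\Phi}(h))$, where, with
$\kappa = \kappa_{\Phi}(r)$,
\[
\widetilde\Gamma_{\Phi}(t) = \tfrac12 \Gamma_{\Phi}(2t) =
\begin{cases}
t/\kappa & \text{for the hinge and sigmoid losses},\\
\max\{\sqrt{t},\ 2t/\kappa\} & \text{for the exponential loss}.
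\end{cases}
\]
If $r \geq \log 2$, the exponential loss also satisfies
$\sE_{\ab}(h) \leq \sqrt{\sE_{\Phi}(h)}$.
\end{theorem}

For the hinge and sigmoid losses, Theorem~2 of \citet{mao2023a} is this bound
with $R$ in place of $r$. For the exponential loss it uses the function
$\max\{\sqrt t,\ t/\tanh R\}$, and so it follows from our last assertion when
$r \geq \log 2$. We will see that it is false when $r < \log 2$ and $\gamma < 2$.

The proof, in Appendix~\ref{app:bi}, needs one more observation: two independent
labels with the same law differ with probability at most $1/2$.

\section{Necessity of the modified constants}
\label{sec:negative}

We now show that each instance of the original statements either follows from
Theorems~\ref{thm:general} and~\ref{thm:bi} or is false. If $\gamma \geq 2$, the
learner abstains on every pair, so $\sE_{\ab} = 0$ and all the bounds are
trivial. We therefore assume $\gamma < 2$.

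\subsection{Negative Results for General Pairwise Ranking}
\label{sec:neg-general}

\begin{theorem}[\textbf{Optimality of $\kappa_{\Phi}$}]
\label{thm:neg-general}
Let $\gamma < 2$. For each $\sH$ and $\Phi$, the bound of
Theorem~\ref{thm:general} is false with any constant $\kappa$ such that
$\kappa_{\Phi}(r) < \kappa \leq 1$.
\end{theorem}

The proof is in Appendix~\ref{app:neg-general}. The constants in
\eqref{eq:original} are all at most $1$. Hence the original main theorem is true
exactly when its constant is at most $\kappa_{\Phi}(r)$, and in that case
Theorem~\ref{thm:general} implies it.

For a concrete failure, take $\HNN$ with $d = 1$, $B = 0$ and
$W = \Lambda = \gamma = 1$, and put all the mass on
$(x, x', y) = (-0.6, 0.6, -1)$. The largest score difference on this pair is
$0.6$. For $h = 0$ and the hinge loss, the original bound therefore reads
$1 \leq 0.6$. The original proof takes the largest score difference to be
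$\Lambda W \|x - x'\|_p$. Attaining that value requires a unit whose input is
non-negative at both points, and a small bias bound can rule this out.

\subsection{Negative Results for Bipartite Ranking}

\begin{theorem}[\textbf{A necessary condition for bipartite bounds}]
\label{thm:neg-bi}
Let $\gamma < 2$ and let $f$ be continuous and non-decreasing. If, in the
bipartite scenario, $\sE_{\ab}(h) \leq f(\sE_{\Phi}(h))$ for all distributions
and all $h \in \sH$, then $f\bigl(\frac{1 - \Phi(r)}{2}\bigr) \geq \frac12$.
\end{theorem}

The proof is in Appendix~\ref{app:neg-bi}. For the hinge and sigmoid losses,
$1 - \Phi(r) = \kappa_{\Phi}(r)$, so the constants of Theorem~\ref{thm:bi} are
the best possible. For the exponential loss, evaluate the original function
$\max\{\sqrt t,\ t/\tanh R\}$ at $t = (1 - e^{-r})/2$. Its second term is less
than $1/2$, because
\[
\tanh R \geq \tanh r = (1 - e^{-r}) \, \frac{1 + e^{-r}}{1 + e^{-2r}}
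> 1 - e^{-r}.
\]
Its first term is less than $1/2$ when $r < \log 2$. Thus the original bipartite
bound for the exponential loss holds if and only if $r \geq \log 2$.

\section{Conclusion}

The $\sH$-consistency bounds for ranking with abstention follow from one affine
inequality, whose parameter is chosen after integration. The argument recovers
all valid cases of the original statements and corrects the others. It leaves
open the best bipartite bound for the exponential loss when $r < \log 2$.

\appendix

\section{Related work}
\label{app:related}

The method of minimal conditional risks and convex transforms goes back to
\citet{zhang2004} and \citet{bartlett2006}. So does the observation, which we
also use, that a score of the wrong sign does no better than the score zero.
\citet{gao2015} applied the method to bipartite ranking and obtained a
square-root bound for the exponential loss over all measurable functions.

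\citet{awasthi2022} extended the method to bounded hypothesis sets. The
transforms in the main theorem of \citet{mao2023a} are those of
\citet[Table~1]{awasthi2022}, with $W\gamma$ in place of the bias bound. Viewing
ranking as classification of pairs would thus move the computations elsewhere
without removing them. \citet{mao2024} give a compact expression for the
transform, but for convex losses and hypothesis sets whose scores range over all
of $\mathbb R$. \citet{mao2025} refine the step that uses Jensen's inequality.

The closest argument we know is that of \citet[Section~5.1]{mohri2026}. They too
bound the minimal conditional risk by the risk of a hypothesis with a fixed
margin, and then integrate a linear inequality. They assume that $\Phi$ is convex
and that \emph{every} hypothesis separates every pair by that margin. This
excludes $\Hlin$ and $\HNN$, which contain $0$. For these sets and the
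exponential loss, no linear bound is possible in general. Our inequality has an
intercept and a free margin, and tuning the margin produces the square root.

The splitting of a margin loss into even and odd parts was used by
\citet{patrini2016} in weakly supervised learning. \citet{charoenphakdee2019}
give excess error bounds for losses whose even part is constant, such as the
sigmoid loss. Choosing one step size after averaging is familiar from the
analysis of boosting \citep{schapire1999}. Finally, integrating affine minorants
is the usual way to prove Jensen's inequality. The saving here is that the
minorants come directly from hypotheses in $\sH$, so their envelope never has to
be computed.

\section{General tools}
\label{app:tools}

The first lemma is all that we need to know about the hypothesis sets.

\begin{lemma}
\label{lem:radius}
If $\|x - x'\|_p > \gamma$ and $|v| \leq r$, then $g(x') - g(x) = v$ for some
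$g \in \sH$.
\end{lemma}

\begin{proof}
Both sets are closed under multiplication by scalars in $[-1, 1]$, so it suffices
to find $g \in \sH$ with $|g(x') - g(x)| \geq r$. By duality, some $w$ with
$\|w\|_q = W$ has $|w \cdot (x' - x)| \geq W\gamma$. This settles $\Hlin$.

For $\HNN$, change the sign of $w$ if necessary so that
$w \cdot (x + x') \geq 0$. Let $t_1 \geq t_2$ be the numbers $w \cdot x$ and
$w \cdot x'$ in decreasing order. Then $t_1 - t_2 \geq W\gamma$ and
$t_1 \geq W\gamma/2$. The values of the single unit
$\xi \mapsto \Lambda (w \cdot \xi + B)_+$ at the two points differ by
$\Lambda \min\{t_1 - t_2,\ t_1 + B\} \geq r$.
\end{proof}

Write $\Phi = 1 - \alpha + \beta$, where
\[
\alpha(t) = \frac{\Phi(-t) - \Phi(t)}{2}, \qquad
\beta(t) = \frac{\Phi(t) + \Phi(-t)}{2} - 1.
\]
Since $\Phi$ is non-increasing, the odd function $\alpha$ is non-negative on
$[0, \infty)$. The even function $\beta$ is non-negative: it vanishes for the
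sigmoid loss, and the other two losses satisfy $\Phi(t) \geq 1 - t$.

To treat both scenarios at once, put $z = y$ in general pairwise ranking. Fix a
pair $(x, x')$. Let $\sigma \in \{-1, +1\}$ be a most likely non-zero value of
$z$ given this pair, and let $\pi_+ \geq \pi_-$ be the conditional probabilities
of $z = \sigma$ and $z = -\sigma$. Set
\[
s = \pi_+ + \pi_-, \qquad \delta = \pi_+ - \pi_-, \qquad
m_g = \sigma \, (g(x') - g(x)).
\]
In general pairwise ranking, $s = 1$. Omitting the pair from the notation, we
have
\begin{equation}
\label{eq:C}
\sC_{\Phi}(g) = \pi_+ \Phi(m_g) + \pi_- \Phi(-m_g)
= s - \delta \, \alpha(m_g) + s \, \beta(m_g).
\end{equation}

\begin{lemma}
\label{lem:affine}
In both scenarios, for all $h \in \sH$ and $v \in [0, r]$,
\[
\sE_{\Phi}(h) \geq \alpha(v) \, \sE_{\ab}(h) - \beta(v) \, \mathbb P(z \neq 0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:E}, and since $\E[s] = \mathbb P(z \neq 0)$, it suffices to show at
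each pair that
\[
\Delta\sC_{\Phi}(h) \geq \alpha(v) \, \Delta\sC_{\ab}(h) - \beta(v) \, s.
\]
This is clear if $\Delta\sC_{\ab}(h) = 0$, so suppose that
$\Delta\sC_{\ab}(h) > 0$. Then $\|x - x'\|_p > \gamma$, since otherwise every
hypothesis pays $c$. On such a pair, $\sC_{\ab}(g)$ lies in $[\pi_-, \pi_+]$ for
every $g$, and it equals $\pi_-$ when $m_g > 0$. Hence
$\Delta\sC_{\ab}(h) \leq \delta$ and $m_h \leq 0$. By \eqref{eq:C}, the latter
gives $\sC_{\Phi}(h) \geq s$. Lemma~\ref{lem:radius} provides $g \in \sH$ with
$m_g = v$, and by \eqref{eq:C} again,
\[
\Delta\sC_{\Phi}(h) \geq s - \sC_{\Phi}(g) = \alpha(v) \, \delta - \beta(v) \, s
\geq \alpha(v) \, \Delta\sC_{\ab}(h) - \beta(v) \, s. \qedhere
\]
\end{proof}

\section{Bounds for general pairwise ranking with abstention
(Proof of Theorem~\ref{thm:general})}
\label{app:general}

\begin{proof}
Let $D = \sE_{\ab}(h) \geq 0$ and $G = \sE_{\Phi}(h)$. We must show that
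$D \leq \Gamma_{\Phi}(G)$. By Lemma~\ref{lem:affine},
\begin{equation}
\label{eq:master}
G \geq \alpha(v) D - \beta(v) \qquad \text{for all } v \in [0, r].
\end{equation}

\emph{Hinge loss.} Take $v = \min\{r, 1\}$. Then $\alpha(v) = v$ and
$\beta(v) = 0$, so $G \geq \min\{r, 1\} \, D$.

\emph{Sigmoid loss.} Take $v = r$. Then $\alpha(v) = \tanh(kr)$ and
$\beta(v) = 0$, so $G \geq \tanh(kr) \, D$.

\emph{Exponential loss.} With $\theta = e^v - 1$ and
$\theta' = 1 - e^{-v} \geq 0$, we have
\begin{equation}
\label{eq:theta}
2\alpha(v) = \theta + \theta', \qquad 2\beta(v) = \theta \theta'.
\end{equation}
Take the $v \in [0, r]$ for which $\theta = \min\{D,\ e^r - 1\}$. Then
\begin{equation}
\label{eq:exp}
2G \geq \theta D + \theta' (D - \theta) \geq \theta D
= \min\{D^2,\ (e^r - 1) D\}.
\end{equation}
Hence $D \leq \sqrt{2G}$ or $D \leq 2G/(e^r - 1)$.
\end{proof}

\section{Bounds for bipartite ranking with abstention
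(Proof of Theorem~\ref{thm:bi})}
\label{app:bi}

\begin{proof}
By independence,
$\mathbb P(z \neq 0) = 2 \, \mathbb P(y = +1) \, \mathbb P(y = -1) \leq 1/2$.
Since $\beta \geq 0$, Lemma~\ref{lem:affine} shows that $D = 2\sE_{\ab}(h)$ and
$G = 2\sE_{\Phi}(h)$ satisfy \eqref{eq:master}. The three substitutions above use
only \eqref{eq:master} and $D \geq 0$. They give $D \leq \Gamma_{\Phi}(G)$, which
is the first assertion.

At every pair, $\Delta\sC_{\ab}(h) \leq \delta \leq s$, so
$D \leq 2\,\E[s] \leq 1$. If $r \geq \log 2$, then $D \leq e^r - 1$, and
\eqref{eq:exp} gives $D^2 \leq 2G$. This is
$\sE_{\ab}(h)^2 \leq \sE_{\Phi}(h)$.
\end{proof}

\section{Negative results for general pairwise ranking
(Proof of Theorem~\ref{thm:neg-general})}
\label{app:neg-general}

For $\rho \in (\gamma, 2]$, let $r_{\rho}$ be the radius \eqref{eq:r} with $\rho$
in place of $\gamma$, so that $r_{\rho} \to r$ as $\rho \to \gamma$. Consider the
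points $x' = (\rho/2, 0, \dots, 0)$ and $x = -x'$ of $\sX$, which are at distance
$\rho$. We claim that
\begin{equation}
\label{eq:upper}
|g(x') - g(x)| \leq r_{\rho} \qquad \text{for all } g \in \sH.
\end{equation}
For $\Hlin$, this is H\"older's inequality. For a unit with parameters $(w, b)$,
put $t = |w \cdot x'| \leq W\rho/2$. Its values at the two points differ by
\[
(b + t)_+ - (b - t)_+ \leq \min\{2t,\ t + B\} \leq r_{\rho}/\Lambda.
\]
Summing over the units with weights $|u_j|$ proves \eqref{eq:upper} for $\HNN$.

\begin{proof}[Proof of Theorem~\ref{thm:neg-general}]
Fix $\rho$ so close to $\gamma$ that $\kappa_{\Phi}(r_{\rho}) < \kappa$. Put all
the mass on the pair $(x, x')$, with $\mathbb P(y = -1) = (1 + \delta)/2$ for some
$\delta \in (0, 1]$. The hypothesis $h = 0$ predicts $+1$, while by
Lemma~\ref{lem:radius} some hypothesis predicts $-1$. Together with \eqref{eq:C}
and \eqref{eq:upper}, this gives
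\[
\sE_{\ab}(0) = \delta, \qquad
\sE_{\Phi}(0) = \sup_{g \in \sH} \bigl(\delta \, \alpha(m_g) - \beta(m_g)\bigr)
\leq \max_{0 \leq v \leq r_{\rho}} \bigl(\delta \, \alpha(v) - \beta(v)\bigr).
\]
Negative margins can be omitted, since they give values at most $0$.

For the hinge and sigmoid losses, take $\delta = 1$. The maximum is
$1 - \Phi(r_{\rho}) = \kappa_{\Phi}(r_{\rho}) < \kappa$. Hence
$\sE_{\Phi}(0)/\kappa < 1 = \sE_{\ab}(0)$.

For the exponential loss, take $\delta = \kappa$. For $0 \leq v \leq r_{\rho}$ we
have $\theta' \leq \theta < \kappa$, so by \eqref{eq:theta},
\[
2\bigl(\kappa \, \alpha(v) - \beta(v)\bigr)
= \kappa^2 - (\kappa - \theta)(\kappa - \theta') < \kappa^2.
\]
The maximum is attained, so $2\sE_{\Phi}(0) < \kappa^2$. Both
$\sqrt{2\sE_{\Phi}(0)}$ and $2\sE_{\Phi}(0)/\kappa$ are therefore less than
$\kappa = \sE_{\ab}(0)$.
\end{proof}

\section{Negative results for bipartite ranking
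(Proof of Theorem~\ref{thm:neg-bi})}
\label{app:neg-bi}

\begin{proof}
Take $x$ and $x'$ as in Appendix~\ref{app:neg-general}, and give mass $1/2$ to
each of $(x, +1)$ and $(x', -1)$. For $0 < \epsilon \leq r$,
Lemma~\ref{lem:radius} provides $h \in \sH$ with $h(x) - h(x') = -\epsilon$.

With probability $1/2$, the two draws coincide and both calibration gaps vanish.
Otherwise, in either order of the draws, $h$ misranks the pair, $-h \in \sH$
ranks it correctly, and the surrogate loss of any $g$ is $\Phi(g(x) - g(x'))$.
By \eqref{eq:upper},
\[
\sE_{\ab}(h) = \tfrac12, \qquad
\sE_{\Phi}(h) \leq \tfrac12 \bigl(\Phi(-\epsilon) - \Phi(r_{\rho})\bigr).
\]
Thus $f\bigl(\frac12 (\Phi(-\epsilon) - \Phi(r_{\rho}))\bigr) \geq \frac12$.
Letting $\epsilon \to 0$ and $\rho \to \gamma$ gives the result, since $f$ and
$\Phi$ are continuous and $\Phi(0) = 1$.
\end{proof}

\end{document}
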